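# Constrained Sparsest Input Selection for Structural Controllability Takes Randomized Polynomial Time on Average for Every Degree Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting the fewest admissible input links that make a structured system structurally controllable was recently proved NP-hard. We show that no degree sequence makes this problem hard on average. Let the state digraph be uniformly random with arbitrary prescribed in- and out-degrees, and let an adversary choose the admissible links after seeing it. A randomized algorithm then finds an optimal selection, with arbitrarily small error probability, in expected polynomial time. The result extends to polynomially bounded integer costs on links and input channels, to any required dimension of the controllable subspace, and to ensembles with a fixed number of communities. On an arbitrary network, the sparsest selection takes $2^k$ times a polynomial, where $k$ counts the source components with at least two states. The base $2$ is optimal under the randomized Set Cover Conjecture. We also show that $1-1/e$ is the worst-case approximation threshold for maximizing the controllable dimension under a link budget.

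## 1. Introduction

A sparsity pattern is structurally controllable when some choice of its free entries gives a controllable system (Lin, 1974). When only certain input–state connections can be built, a designer must choose among them. Minimizing the number of input *channels* is NP-hard (Pequito et al., 2015). Minimizing the number of input *links* admits a $2$-approximation (Zhang and Zhou, 2019), and its linear programming (LP) relaxation is exact under a grouped-input condition (Zhang et al., 2024). Zhang, Zhang and Feng (2026) proved that the general link problem is NP-hard and APX-hard. When full controllability is too expensive, one may instead maximize the dimension of the controllable subspace, which Lo Iudice et al. (2015) did for driver nodes by integer programming.

The hardness proofs use carefully wired networks. Network control, however, often describes a network by its degrees, and degree-preserving randomization has been a standard reference model since Liu et al. (2011). Can some degree sequence, combined with an unfavorable set of admissible links, keep input selection hard after randomization?

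This paper shows that it cannot. Its contributions are the following.

- **Exact solution on average (Theorem 5.1).** For every degree sequence and adversarial admissible links, a randomized algorithm solves the link problem, the channel problem and their partial-controllability versions in expected polynomial time. Costs must be polynomially bounded integers. No sparsity, moment or regularity condition is placed on the degrees.
- **A universal bound for random digraphs (Proposition 4.3).** For every degree sequence on $n$ vertices, the number $\sigma$ of source components containing a cycle satisfies $\mathbb E\,2^\sigma\le4n$. This is sharp within a factor of four. A similar bound holds for families of mutually unreachable cyclic components.
- **Worst-case limits (Proposition 5.3 and Theorem 6.1).** The algorithm's exponential base is optimal under the randomized Set Cover Conjecture. Under a link budget, the controllable dimension has a randomized $(1-1/e)$-approximation, and any better constant ratio is NP-hard.

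Exhaustive search does not give the first result. The number $\sigma$ can be logarithmic, and guessing one link for each source then takes $n^{\Theta(\log n)}$ time.

Combining determinants with inclusion–exclusion is an established technique (Björklund, 2010; Wahlström, 2013; Eiben et al., 2024), as is counting graphs by switchings (McKay and Wormald, 1990). Our switching generalizes the merging of two cycles of a permutation by a transposition. The new ingredient is a weighting of switchings whose bound does not depend on the degrees. Earlier work on the components of such digraphs, such as Cooper and Frieze (2004), imposes conditions on the degree sequence.

Among recent algorithms, Wang and Dong (2026) solve fault-tolerant *dedicated* placement exactly when the matching deficiency and failure budget are small. Chekuri et al. (2026) and Belgi and Nutov (2026) obtain logarithmic approximations for submodular objectives over bipartite perfect matchings, which include the number of sources that a matching enters. To our knowledge, no exact average-case result was known for constrained input selection.

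## 2. Preliminaries and Problem Formulation

### 2.1 Structured systems and graph terminology

Let $A\in\{0,*\}^{n\times n}$ and $B\in\{0,*\}^{n\times m}$ be the patterns of $\dot x=\widetilde Ax+\widetilde Bu$. The state digraph $G(A)$ has vertex set $X=\{x_1,\dots,x_n\}$ and an edge $x_j\to x_i$ whenever $A_{ij}=*$. Let $U$ be the set of inputs, and let $E$ be the set of admissible links $u_j\to x_i$, those with $B_{ij}=*$.

For $S\subseteq E$, write $\dim(S)$ for the generic dimension of the controllable subspace when only the links in $S$ are retained. Structural controllability means $\dim(S)=n$.

A *component* is a strongly connected component of $G(A)$. It is a *source* if no state edge enters it from outside, and *cyclic* if it contains a cycle. Self-loops count as cycles. For a component $C$, let $E_C$ be the set of links whose head lies in $C$ or can reach $C$.

An *antichain* is a possibly empty set of cyclic components, none of which can reach another. We use three parameters:

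- $\sigma(A)$, the number of cyclic sources;
- $k(A)$, the number of sources with at least two states;
- $\Phi(A)=\sum_W2^{|W|}$, summed over all antichains $W$.

Note that $k(A)\le\sigma(A)$ and that $k(A)$ does not depend on the diagonal of $A$.

A *stem* is a directed path that starts with a link. A *packing* of $S$ is a set $P$ of state edges and links of $S$ forming vertex-disjoint stems and cycles. It covers exactly $|P|$ states. The theorem of Hosoe (1980), applied to the input-reachable states, gives

$$
\dim(S)=\max\{|P|: P\text{ is a packing of }S\text{ whose cycles are input-reachable using }S\}.\tag{2.1}
$$

This quantity is monotone in $S$ and computable in polynomial time (Poljak, 1990).

### 2.2 Constrained input selection

Give each link $e$ a cost $c_e$ and each input $u$ a cost $a_u$. Unless stated otherwise, these are integers in $[0,\Lambda]$. With $S_u$ denoting the links of $S$ that leave $u$, put

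$$
\operatorname{cost}(S)=\sum_{e\in S}c_e+\sum_{u:\,S_u\ne\emptyset}a_u .
$$

**Problem 2.1.** Given $(A,B)$, the costs, and an integer $1\le p\le\dim(E)$, minimize $\operatorname{cost}(S)$ subject to $\dim(S)\ge p$.

The sparsest link problem $P_1$ of Zhang, Zhang and Feng (2026) is the case $p=n$, $c\equiv1$, $a\equiv0$. Channel selection is the case $p=n$, $c\equiv0$.

### 2.3 Degree ensembles

Fix a partition of $X$ into $q$ nonempty *communities* $X_1,\dots,X_q$. The *profile* of $A$ records, for each state, its in-degree and its number of out-neighbors in each community. For $q=1$, this is the degree sequence.

A *$q$-community ensemble* is a probability distribution in which patterns with the same profile are equally likely. Its sample space may be either all $n\times n$ patterns or all patterns with zero diagonal.

For $q=1$, examples include the uniform distribution on the digraphs with any realizable degree sequence, and directed Erdős–Rényi graphs of any density. Directed stochastic block models with $q$ blocks are $q$-community ensembles.

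## 3. Construction and Correctness of the Algorithm

### 3.1 A determinant that lists the selections

Fix $V\subseteq X$ and $F\subseteq E$. We define a square matrix $M(V,F)$ with columns indexed by $V\cup U$. Its rows are indexed by $V$ and by $m$ auxiliary indices $\ell$.

The variable $t$ records cost, and $z$ records covered states. The symbols $\alpha,\beta,\gamma,\eta$ below are distinct indeterminates. For $J\subseteq E$, let $\Gamma(J)=\prod_{f\in J}(1+\gamma_ft^{c_f})$. Using brackets for indicators, define

$$
\begin{aligned}
M_{x',x}&=z\,\alpha_{x\to x'}\,[x\to x'\text{ is an edge}]+[x'=x],\\
M_{\ell,x}&=\eta_{\ell,x},\\
M_{x,u}&=\begin{cases}z\,\beta_e\,t^{a_u+c_e}\,\Gamma(F_u\setminus\{e\})&\text{if }e=(u\to x)\in F,\\0&\text{otherwise,}\end{cases}\\
M_{\ell,u}&=\eta_{\ell,u}\bigl(1+t^{a_u}(\Gamma(F_u)-1)\bigr).
\end{aligned}
$$

The *free vertices* of a packing are the last states of its stems and the inputs that start no stem. There are exactly $m$ of them. A *configuration* $(S,P,\pi)$ consists of a set $S\subseteq F$, a packing $P$ of $S$ whose states lie in $V$, and a bijection $\pi$ from the auxiliary rows to the free vertices.

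**Lemma 3.1.** We have

$$
\det M(V,F)=\sum_{(S,P,\pi)}\pm\,z^{|P|}\,t^{\operatorname{cost}(S)}\,\mu(S,P,\pi),
$$

where the $\mu(S,P,\pi)$ are distinct monomials in $\alpha,\beta,\gamma,\eta$ of degree at most $n+m+|E|$. The signed term of a configuration is the same for all $F\supseteq S$.

*Proof.* A term of the fully expanded determinant chooses a bijection from rows to columns and one summand from each selected entry. Call a state *idle* if its diagonal summand $1$ is chosen.

Every other state row chooses an edge or link entering that state. The chosen edges and links have distinct tails, and no tail is idle, because the column of an idle state is already used. Hence they form disjoint cycles and paths, and each maximal path starts at an input. This is a packing $P$. The columns left for the auxiliary rows are its free vertices.

In column $u$, the summands correspond to the subsets $S_u\subseteq F_u$ that contain the link of $P$ leaving $u$, if there is one. The exponent of $t$ is the cost incurred at $u$. Thus terms correspond bijectively to configurations, and the sign depends only on the row–column bijection.

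Finally, the $\alpha$ and $\beta$ factors determine $P$, the $\gamma$ factors determine $S\setminus P$, and the $\eta$ factors determine $\pi$. ∎

### 3.2 Enforcing reachability

For a set $W$ of components, define

$$
Z(V,W,F)=\sum_{T\subseteq W}(-1)^{|T|}\det M\Bigl(V,\;F\setminus\bigcup_{C\in T}E_C\Bigr).\tag{3.1}
$$

A configuration occurs in the summand for $T$ exactly when $S$ reaches no member of $T$. Its occurrences therefore cancel unless $S$ reaches every member of $W$, in which case it occurs once.

Call a polynomial *$(s,p)$-positive* if it has a monomial of $t$-degree at most $s$ and $z$-degree at least $p$. For an antichain $W$, obtain $V_W$ from $X$ by deleting every cyclic component that neither belongs to $W$ nor is reachable from a member of $W$.

**Lemma 3.2.** Each of the following conditions, in its stated case, is equivalent to the existence of $S\subseteq F$ with $\operatorname{cost}(S)\le s$ and $\dim(S)\ge p$.

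1. *Any $p$.* The polynomial $Z(V_W,W,F)$ is $(s,p)$-positive for some antichain $W$.
2. *$p=n$.* The polynomial $Z(X,W_0,F)$ is $(s,n)$-positive, where $W_0$ is the set of cyclic sources.
3. *$p=n$ and $a\equiv0$.* A modified $Z(X,W_1,F)$ is $(s,n)$-positive, where $W_1$ is the set of sources with at least two states. For each one-state source $x$ with a loop, the modification multiplies $\alpha_{x\to x}$ by $t^{\omega_x}$, where $\omega_x$ is the least cost of a link of $F$ entering $x$. If there is no such link, it sets $\alpha_{x\to x}=0$.

*Proof.* (1) Consider a configuration that survives in (3.1). Each of its cycles lies in a cyclic component within $V_W$, so it is reachable from a member of $W$. Since $S$ reaches all members of $W$, (2.1) gives $\dim(S)\ge|P|$.

Conversely, take $S$ and a packing $P$ attaining (2.1). Let $W$ consist of the input-reachable cyclic components that are not reachable from another such component. Then $W$ is an antichain, $S$ reaches all its members, and all input-reachable states lie in $V_W$. Thus $(S,P,\pi)$ survives for every $\pi$.

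(2) Consider a surviving configuration with $|P|=n$. A noncyclic source is a state with no entering state edge, so $P$ covers it by a link. The cyclic sources are reached by (3.1). Hence all states are input-reachable and $\dim(S)=n$. The converse follows from (2.1).

(3) Given a surviving configuration with $|P|=n$, add a cheapest link of $F$ into each one-state source whose loop lies in $P$. Every source is now reached, and the total cost is at most the $t$-degree of the modified term.

Conversely, let $\dim(S)=n$ and let $P$ attain (2.1). For each one-state source whose loop lies in $P$, delete from $S$ one link entering it. Such a link exists, lies outside $P$, and reaches no other source. The remaining configuration survives, with modified $t$-degree at most $\operatorname{cost}(S)$. ∎

From now on, $\operatorname{poly}$ denotes a fixed polynomial in $n$, $m$, $\Lambda$ and $\log(1/\delta)$, where $0<\delta<1/2$.

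**Proposition 3.3.** There is a randomized algorithm for Problem 2.1 that always returns a feasible selection and returns an optimal one with probability at least $1-\delta$. Its running time is at most

- $\Phi(A)\operatorname{poly}$ in general;
- $2^{\sigma(A)}\operatorname{poly}$ if $p=n$;
- $2^{k(A)}\operatorname{poly}$ if $p=n$ and $a\equiv0$.

*Proof.* To test a condition of Lemma 3.2, replace $\alpha,\beta,\gamma,\eta$ by independent uniform integers from $\{1,\dots,R\}$. Each determinant becomes an integer polynomial of degree at most $n$ in $z$ and at most $\Lambda(m+|E|)$ in $t$. Compute it by interpolation.

The three conditions require $\Phi(A)$, $2^{\sigma(A)}$ and $2^{k(A)}$ determinants, respectively. Antichains are closed under taking subsets, so backtracking lists them with polynomial delay.

The test never accepts wrongly. A nonzero polynomial of degree $D$ vanishes at such a random point with probability at most $D/R$ (Schwartz, 1980). The test therefore rejects wrongly with probability at most $(n+m+|E|)/R$.

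Starting with $F=E$, find the least accepted $s\in\{0,\dots,\Lambda(m+|E|)\}$. Return $E$ if there is none. Otherwise, examine the links in turn and delete a link from $F$ whenever the test accepts without it. Return the final $F$. It is feasible because acceptance is never wrong and $\dim$ is monotone.

If no test errs, then $s$ is the optimum, and every remaining link belongs to every feasible subset of $F$ of cost at most $s$. Such a subset exists, so it equals $F$. There are polynomially many tests, and an $R$ of polynomial bit length makes their total error probability at most $\delta$. ∎

## 4. Components of a Random Network with Given Degrees

We cannot bound $\Phi$ merely by counting cyclic components. For example, arrange $n/2$ two-cycles in order and add every edge from an earlier one to a later one. This is the only loop-free digraph with its degree sequence, and it has $n/2$ cyclic components. We instead use the fact that *mutually unreachable* components can be merged without changing any degree.

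### 4.1 Merging and splitting components

**Lemma 4.1 (Merging).** Let $C,D$ be distinct members of an antichain $W$ of $A$. Take an edge $v\to w$ inside $C$ and an edge $v'\to w'$ inside $D$. Obtain $A'$ by replacing them with $v\to w'$ and $v'\to w$.

1. No loop or repeated edge is created. If $w,w'$ belong to the same community, the profile is unchanged.
2. The set $C\cup D$ is a component of $G(A')$, and all other components are unchanged. Each state keeps its number of in-neighbors within its own component.
3. The set $W'=(W\setminus\{C,D\})\cup\{C\cup D\}$ is an antichain of $A'$. If $W$ consists of all cyclic sources of $A$, then $W'$ consists of all cyclic sources of $A'$.

*Proof.* There are no edges between $C$ and $D$ in $G(A)$, and the operation only exchanges the heads of two edges. This proves (1).

A shortest path from $w$ does not use $v\to w$, and neither does a shortest path to $v$. Thus, after this edge is removed, every state of $C$ is still reachable from $w$ and can still reach $v$. The same holds in $D$. The new edges therefore make $C\cup D$ strongly connected.

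Only edges inside $C\cup D$ have changed. No path in $G(A)$ leaves this set and returns, since $C$ and $D$ are mutually unreachable components. Hence the components are as stated. Each of $w,w'$ exchanges one internal in-neighbor for another, which proves (2).

A shortest path between distinct members of $W'$ would use no edge inside $C\cup D$. It would therefore join distinct members of $W$ in $G(A)$, which is impossible. Finally, the edges entering components from outside are unchanged. This proves (3). ∎

Let $G$ be a strongly connected digraph with in-degrees $\deg(\cdot)$, and let $Y$ be a set of $s\ge1$ of its vertices. A *$Y$-split* is an unordered partition $\{C,D\}$ of the vertices with exactly one edge in each direction between the parts, such that the heads $w,w'$ of these two edges lie in $Y$. Its *weight* is

$$
\frac1{|C\cap Y|\;|D\cap Y|\;\deg(w)\deg(w')}.\tag{4.1}
$$

Write $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$.

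**Lemma 4.2 (Splitting).** The total weight of the $Y$-splits of $G$ is at most $H_{s-1}$.

*Proof.* Count ordered splits $(C,D)$, grouped by the unique edge $e$ entering $D$. Fix $e$, and let $(C,D)$ and $(C',D')$ be two such splits. The head of $e$ lies in $D\cap D'$, and its tail lies outside $D\cup D'$.

**Step 1: The sets $D$ and $D'$ are nested.** Suppose that both $D\setminus D'$ and $D'\setminus D$ are nonempty. By strong connectivity, some edge enters $D\setminus D'$. This edge is not $e$, so it comes from $D\cap D'$. It is therefore the unique edge leaving $D'$, and it ends in $D$.

Symmetrically, the unique edge leaving $D$ ends in $D'$. Thus no edge leaves the proper subset $D\cup D'$, contradicting strong connectivity.

**Step 2: Distinct sets contain different numbers of vertices of $Y$.** Suppose that $D\subsetneq D'$. An edge entering $D'\setminus D$ is not $e$, so it comes from $D$. It is the unique edge leaving $D$, and its head belongs to $Y$. Hence $|D\cap Y|<|D'\cap Y|$.

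**Step 3: Sum the weights.** For fixed $e$, each value $|D\cap Y|\in\{1,\dots,s-1\}$ occurs at most once. If $w$ is the head of $e$, these splits have total weight at most

$$
\frac1{\deg(w)}\sum_{j=1}^{s-1}\frac1{j(s-j)}=\frac{2H_{s-1}}{s\deg(w)}.
$$

Summing over all edges with head in $Y$ gives at most $2H_{s-1}$. Each unordered split has been counted twice. ∎

### 4.2 An illustration

The five-state example of Zhang, Zhang and Feng (2026) has two sources: a loop at $v_1$ and the cycle $v_2\leftrightarrow v_3$. Exchanging the heads of $v_1\to v_1$ and $v_2\to v_3$ produces the single source $v_1\to v_3\to v_2\to v_1$. With $Y=\{v_1,v_2,v_3\}$, this cycle has three splits, each of weight $1/2$. Their total is $H_2$, so Lemma 4.2 holds with equality.

### 4.3 The counting bound

**Proposition 4.3.** In every $q$-community ensemble,

$$
\mathbb E\,2^{\sigma(A)}\le(4n)^q
\qquad\text{and}\qquad
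\mathbb E\,\Phi(A)\le(16n^3)^q .
$$

*Proof.* We treat both bounds together. For the first, let $\mathcal W(A)$ have a single member, the set of all cyclic sources. For the second, let $\mathcal W(A)$ be the family of all antichains.

The *type* of a component $C$ is the least $i$ with $C\cap X_i\ne\emptyset$, and its *size* is then $|C\cap X_i|$. For each type present in $W$, call a member of that type with maximum size the *leader*, breaking ties by the least state index. The *excess* of $W$ is its number of nonleaders. Put

$$
b_j=\mathbb E\,\bigl|\{W\in\mathcal W(A):W\text{ has excess }j\}\bigr|,
\qquad
\lambda=\sum_{i=1}^qH_{|X_i|-1}.
$$

**Step 1: Moves out of a pair $(A,W)$.** Suppose that $W\in\mathcal W(A)$ has excess $j\ge1$. A *move* chooses a nonleader $D$, say of type $i$, together with the leader $C$ of that type. It then chooses one edge inside each of $C$ and $D$, both with heads in $X_i$, and applies Lemma 4.1.

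Give the move the weight (4.1), with $Y=(C\cup D)\cap X_i$ and with in-degrees counted inside components. Every state of a cyclic component has positive internal in-degree, so the weights for a fixed $D$ sum to one. The moves out of $(A,W)$ therefore have total weight $j$.

By Lemma 4.1, the resulting pair $(A',W')$ satisfies $\Pr(A')=\Pr(A)$ and $W'\in\mathcal W(A')$. Its excess is $j-1$. The component $C\cup D$ has type $i$ and is strictly larger than the old leader, so it is the new leader.

**Step 2: Moves into a pair $(A',W')$.** Such a move gives a type $i$ and a $Y$-split $\{C,D\}$ of the leader of that type, where $Y$ is the leader's intersection with $X_i$. These data determine the move. Indeed, exchanging the heads of the two crossing edges recovers $A$, and hence also $W$, its leaders, and the chosen edges.

By Lemma 4.1(2), the move and the split have equal weight. Lemma 4.2 now bounds the total incoming weight by $\lambda$. Summing the weights of all moves, each multiplied by $\Pr(A)=\Pr(A')$, gives

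$$
j\,b_j\le\lambda\,b_{j-1}\qquad(j\ge1).\tag{4.2}
$$

**Step 3: Solve the recurrence.** Let $g(\tau)=\sum_jb_j\tau^j$. By (4.2), $g'\le\lambda g$ on $[0,\infty)$, so $g(\tau)e^{-\lambda\tau}$ is nonincreasing there. Convexity of $1/x$ gives

$$
H_{s-1}\le\int_{1/2}^{s-1/2}\frac{dx}{x}=\ln(2s-1),
$$

and hence $e^\lambda\le(2n)^q$. A set of excess $j$ has at most $j+q$ members, so each expectation in the statement is at most the corresponding $2^qg(2)$.

For cyclic sources, $g(1)=1$, and therefore $g(2)\le e^\lambda\le(2n)^q$.

An antichain of excess zero has at most one component of each type. For antichains we thus have $g(0)\le\prod_i(|X_i|+1)\le(2n)^q$, and therefore $g(2)\le g(0)e^{2\lambda}\le(2n)^{3q}$. ∎

For $q=1$, the first bound is sharp within a factor of four. If all in- and out-degrees equal one and loops are allowed, $G(A)$ is a uniform permutation. Then $2^\sigma$ counts its invariant subsets. Each $j$-set is invariant with probability $1/\binom nj$, so $\mathbb E\,2^\sigma=n+1$.

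## 5. Average-Case Tractability and Complexity Consequences

**Theorem 5.1.** Fix $m$ and $\Lambda$, and draw $A$ from any $q$-community ensemble. After seeing $A$, let an adversary choose an instance of Problem 2.1 with at most $m$ inputs and integer costs in $[0,\Lambda]$.

On every instance, the algorithm of Proposition 3.3 returns a feasible selection that is optimal with probability at least $1-\delta$. Its expected running time over $A$ is at most

$$
(16n^3)^q\operatorname{poly}\quad\text{in general},\qquad
(4n)^q\operatorname{poly}\quad\text{if }p=n.
$$

If $p=n$ and $a\equiv0$, the second bound holds even when the adversary may also change the diagonal of $A$. In particular, $P_1$ is solvable in randomized expected polynomial time for every degree sequence.

*Proof.* The factors $\Phi(A)$, $2^{\sigma(A)}$ and $2^{k(A)}$ in Proposition 3.3 do not depend on $B$, the costs, or $p$. Take expectations and apply Proposition 4.3. Changing the diagonal leaves $k(A)$ unchanged, and $k(A)$ is at most the value of $\sigma$ before the change. ∎

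The algorithm needs no knowledge of the ensemble or its communities. Running it for every $p$ gives the entire trade-off between cost and controllable dimension.

**Corollary 5.2.** Fix $q$ and allow arbitrary nonnegative rational costs in Theorem 5.1. A $(1+\varepsilon)$-approximation can then be found with probability at least $1-\delta$, in expected time polynomial in $1/\varepsilon$, $\log(1/\delta)$ and a bound on the input length.

*Proof.* Try every cost value $\omega$ as the largest single charge paid by an optimal selection. Delete each link whose own cost or whose input's cost exceeds $\omega$, discard inputs left without links, and skip infeasible guesses.

If $\omega=0$, all remaining links are free. Otherwise, round the remaining costs up to multiples of $\varepsilon\omega/(m+|E|)$, scale them to integers, and apply Theorem 5.1. For the correct guess, rounding adds at most $\varepsilon\omega\le\varepsilon\operatorname{OPT}$. Return the cheapest selection found. ∎

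We next show that the base $2$ is the natural limit for $P_1$. The randomized form of the Set Cover Conjecture (Cygan et al., 2016) implies that, for every $\varepsilon>0$, Set Cover on $r$ elements has no bounded-error algorithm running in $(2-\varepsilon)^r$ times a polynomial. Our reduction uses the shifted-cycle gadget of Zhang, Zhang and Feng (2026).

**Proposition 5.3.** Let $0<\varepsilon<1$. An algorithm for $P_1$ with running time $(2-\varepsilon)^{k(A)}(n+m)^{O(1)}$ would solve Set Cover on $r$ elements in $(2-\varepsilon)^r$ times a polynomial.

*Proof.* Let the sets be $Q_i=\{g_{i1},\dots,g_{is_i}\}$, and ask whether at most $L$ of them cover the universe. We may assume that every element occurs in some set.

Create states $w_{ij}$ for $0\le j\le s_i$ and $v_{ij}$ for $1\le j\le s_i$. For each element $g$, join the states $v_{ij}$ with $g_{ij}=g$ in a directed cycle, and write $v^+$ for the successor of $v$. Add the edges $v_{ij}\to w_{ij}$. The cycles are sources, and $k(A)\le r$.

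Create inputs $u_{ij}$ for $0\le j\le s_i$ and *selector* inputs $\hat u_1,\dots,\hat u_L$. The admissible links are

$$
u_{ij}\to w_{ij},\qquad u_{i,j-1}\to v_{ij}^+\ \ (j\ge1),\qquad \hat u_\ell\to w_{i0}.
$$

Let $K$ be the number of $w$-states. We claim that a cover exists exactly when $K$ links suffice.

Given a cover, assign a distinct selector to each chosen set $Q_i$. For that set, use the selector's link to $w_{i0}$, all links $u_{i,j-1}\to v_{ij}^+$, and all edges $v_{ij}\to w_{ij}$. For every other set, use the links $u_{ij}\to w_{ij}$ and the edges $v_{ij}\to v_{ij}^+$. This is a packing that covers every state and has $K$ links. Every source receives a link, so (2.1) gives structural controllability.

Conversely, suppose that $|S|\le K$ and $\dim(S)=n$. Let $P$ be a packing of $S$ that covers all states. Only the $n-K$ states $v_{ij}$ have outgoing edges. Thus $P$ has at least $K$ links, and $S\subseteq P$.

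Suppose that $u_{i,j-1}\to v_{ij}^+$ belongs to $P$. Then $u_{i,j-1}$ cannot cover $w_{i,j-1}$. If $j=1$, a selector must cover that state. If $j>1$, it is covered from $v_{i,j-1}$, which forces $u_{i,j-2}\to v_{i,j-1}^+$ into $P$. By induction, a selector covers $w_{i0}$.

Hence at most $L$ sets contribute links into the cycles. Every cycle receives a link, so these sets form a cover. ∎

## 6. Approximability

Theorem 5.1 maximizes the controllable dimension under a link budget exactly on average. We now determine what is possible in the worst case.

Shared inputs make $\dim$ nonsubmodular. For example, take $A=0$ and the links $u_1\to x_1$, $u_1\to x_2$, $u_2\to x_2$. Adding either outer link to the middle link gains nothing, while adding both gains one dimension. Submodularity returns once the two possible roles of a link are separated.

**Theorem 6.1.** For arbitrary $(A,B)$ and $K$, maximizing $\dim(S)$ subject to $|S|\le K$ admits a randomized polynomial-time algorithm with expected ratio $1-1/e$. For every fixed $\varepsilon>0$, achieving ratio $1-1/e+\varepsilon$ is NP-hard.

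*Proof.* For $I\subseteq X$, let $h(I)$ be the largest number of states covered by vertex-disjoint cycles and paths of $G(A)$, with every path starting in $I$. A single state counts as a path, and no reachability is required.

**Step 1: The function $h$ is monotone and submodular.** This is the substitutes property of assignment problems (Shapley, 1962), whose proof we recall.

Form a bipartite graph with a row and a column for every state, and an extra column $\hat x$ for each $x\in I$. Join row $x$ with weight one to its in-neighbors and to $\hat x$, if present. If $x$ has no loop, also join it with weight zero to column $x$. As in Lemma 3.1, $h(I)$ is the maximum weight of a row-saturating matching. It is therefore monotone and computable in polynomial time.

For distinct $x,x'\notin I$, take optimal matchings $N$ for $I\cup\{x,x'\}$ and $N'$ for $I$. If $N$ uses $\hat x$, follow the path of $N\triangle N'$ that starts there. Both matchings saturate every row, so this path ends with an $N'$-edge and avoids $\hat x'$. Exchanging along it gives matchings for $I\cup\{x'\}$ and $I\cup\{x\}$ with the same total weight. If $N$ avoids $\hat x$, no exchange is needed. This proves submodularity.

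**Step 2: Separate the roles.** Make a *primary* and a *secondary* copy of each link. For a set $Y$ of copies, let $I(Y)$ be the heads of its primary copies. Let $R(Y)$ be the states reachable from the heads of all its copies. For a component $C$, let $\rho_C$ be the largest number of its states covered by disjoint cycles. Define

$$
f(Y)=h(I(Y))-h(\emptyset)+\sum_{C\subseteq R(Y)}\rho_C .
$$

The last sum is a weighted coverage function, so $f$ is monotone and submodular, with $f(\emptyset)=0$.

Paths from $I(Y)$ stay in $R(Y)$, and every cycle lies entirely inside or outside $R(Y)$. Since $h(\emptyset)=\sum_C\rho_C$, the value $f(Y)$ is exactly the largest number of states covered by such paths and cycles inside $R(Y)$.

Require $|Y|\le K$ and at most one primary copy per input. These constraints define a laminar matroid. By (2.1), the links underlying any feasible $Y$ have dimension at least $f(Y)$. Conversely, given $S$ and a packing attaining (2.1), take primary copies of the packing's links and secondary copies of the other links of $S$. This gives a feasible $Y$ with $f(Y)\ge\dim(S)$ whenever $|S|\le K$.

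The two optima therefore agree. A nonnegative monotone submodular function can be maximized over a matroid with expected ratio $1-1/e$ in polynomial time (Calinescu et al., 2011).

**Step 3: Hardness.** Maximum coverage with $K$ sets is NP-hard to approximate within any constant above $1-1/e$ (Feige, 1998). Given an instance, create one loop-free state for each set and $\lceil2/\varepsilon\rceil$ self-looped states for each element. Join each set-state to all copies of its elements. Use a single input, with admissible links to the set-states.

If the selected sets cover $j$ elements, (2.1) places the dimension between $j\lceil2/\varepsilon\rceil$ and $j\lceil2/\varepsilon\rceil+1$. A ratio of $1-1/e+\varepsilon$ would thus give ratio $1-1/e+\varepsilon/2$ for maximum coverage. ∎

## 7. Conclusions and Scope

Constrained input selection is hard only on networks with wiring that is atypical for their degrees. For every degree sequence, and against adversarial admissible links, optimal link and channel selections with polynomially bounded integer costs can be computed in randomized expected polynomial time. The same holds for every required controllable dimension and for any fixed number of communities.

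The algorithm may return a suboptimal selection with probability $\delta$. For costs encoded in binary, we obtain only an approximation scheme. Ensembles that prescribe reciprocity or geometry are not covered by Theorem 5.1, although Proposition 3.3 still applies to each of their instances. The best worst-case approximation ratio for $P_1$ itself is not determined here.

## References

- Belgi and Nutov (2026). Group Steiner tree and directed submodular orienteering. arXiv:2612.31745.
- A. Björklund (2010). Exact covers via determinants. *Proceedings of STACS*.
- G. Calinescu, C. Chekuri, M. Pál and J. Vondrák (2011). Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40, 1740–1766.
- C. Chekuri, L. Rohwedder, N. Singer, J. Vondrák and R. Zenklusen (2026). Submodular maximization over bipartite perfect matchings and matroid intersection bases. arXiv:2609.21696.
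- C. Cooper and A. Frieze (2004). The size of the largest strongly connected component of a random digraph with a given degree sequence. *Combinatorics, Probability and Computing*, 13, 319–337.
- M. Cygan et al. (2016). On problems as hard as CNF-SAT. *ACM Transactions on Algorithms*, 12, Article 41.
- E. Eiben, T. Koana and M. Wahlström (2024). Determinantal sieving. *Proceedings of SODA*.
- U. Feige (1998). A threshold of ln n for approximating set cover. *Journal of the ACM*, 45, 634–652.
- S. Hosoe (1980). Determination of generic dimensions of controllable subspaces and its application. *IEEE Transactions on Automatic Control*, 25, 1192–1196.
- C.-T. Lin (1974). Structural controllability. *IEEE Transactions on Automatic Control*, 19, 201–208.
- Y.-Y. Liu, J.-J. Slotine and A.-L. Barabási (2011). Controllability of complex networks. *Nature*, 473, 167–173.
- F. Lo Iudice, F. Garofalo and F. Sorrentino (2015). Structural permeability of complex networks to control signals. *Nature Communications*, 6, 8349.
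- B. D. McKay and N. C. Wormald (1990). Uniform generation of random regular graphs of moderate degree. *Journal of Algorithms*, 11, 52–67.
- S. Pequito, S. Kar and A. P. Aguiar (2015). On the complexity of the constrained input selection problem for structural linear systems. *Automatica*, 62, 193–199.
- S. Poljak (1990). On the generic dimension of controllable subspaces. *IEEE Transactions on Automatic Control*, 35, 367–369.
- J. T. Schwartz (1980). Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 27, 701–717.
- L. S. Shapley (1962). Complements and substitutes in the optimal assignment problem. *Naval Research Logistics Quarterly*, 9, 45–48.
- M. Wahlström (2013). Abusing the Tutte matrix: An algebraic instance compression for the K-set-cycle problem. *Proceedings of STACS*.
- Q. Wang and D. Dong (2026). Algorithms for robust dedicated actuator placement. arXiv:2611.15205.
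- Y. Zhang, Y. Xia and Y. Zhan (2024). Total unimodularity and strongly polynomial solvability of constrained minimum input selections for structural controllability: An LP-based method. *IEEE Transactions on Automatic Control*, 69, 387–394.
- Y. Zhang, J. Zhang and Y. Feng (2026). Constrained sparsest input selection for structural controllability is NP-hard. arXiv preprint, October 2026.
- Y. Zhang and T. Zhou (2019). Minimal structural perturbations for controllability of a networked system: Complexities and approximations. *International Journal of Robust and Nonlinear Control*, 29, 4191–4208.
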